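\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acl}{A_{\rm cl}}
\newcommand{\NE}{N_{\rm ell}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Order-optimal State-feedback Abstractions\\ for Regular Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many cells a deterministic abstraction needs to certify, within $\eps$, the optimal cost of an $n$-dimensional piecewise-smooth (for instance, piecewise-affine) system. Suppose that the noise-free optimal trajectories are unique and nondegenerate, that their stage costs locally determine the initial state in a Lipschitz way, and that the noise is at most a small multiple of $\eps$. Then the smallest size, over all cell shapes and all local controllers, is given up to a constant factor by a Riccati recursion, and ellipsoids with affine feedback attain it. If an input direction is spare at every step but the last and the value gradient does not vanish, this size is $\Theta(\eps^{-(n+1)/2})$, against $\eps^{-n}$ for a uniform grid. For ellipsoidal noise, the same rate holds at every fixed noise level below a threshold, with overlapping balls that do not shrink. For the noise-free, single-input, infinite-horizon linear-quadratic regulator with a real dominant pole and nondegenerate data, the exponent is an explicit function of the unstable zeros of a transfer function and ranges from $(n+1)/2$ to $n$.
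\end{abstract}

\section{Introduction}

Symbolic control replaces a dynamical system by a finite one, solves the control problem there, and transfers the solution back with a guarantee \cite{tabuada}. In optimal control, the guarantee is an upper bound on the worst-case cost. For non-deterministic abstractions, this bound converges to the optimal cost as the grid is refined \cite{reissig}. Convergence is expensive. The bound is constant on each cell, so a uniform grid needs order $\eps^{-n}$ cells to reach accuracy $\eps$ wherever the value function has a nonzero gradient.

Egidio, Alves Lima and Jungers \cite{egidio} proposed a different model. Its cells are overlapping ellipsoids, and each transition is enforced by an affine feedback that sends one cell into a single other cell. The abstraction is deterministic, and synthesis becomes a shortest-path problem. They left the choice of the positions and shapes of the cells open. Calbert, Egidio and Jungers \cite{calbert} then optimized them within a sampling-based algorithm, with the aim of easing the curse of dimensionality. Neither paper bounds the gap to the optimal cost or the number of cells needed to close it. How much can the best choice of cells and controllers save, and would templates richer than ellipsoids and affine maps save more?

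We answer both questions for regular problems, meaning those whose noise-free optimal trajectories are unique and satisfy a constraint qualification and a second-order condition. Our contributions are the following.
\begin{itemize}
\item For noise of size at most a small multiple of $\eps$, a Riccati recursion yields ellipsoids and affine gains, and an integral of its determinant counts the cells. If the optimal stage costs separate initial states, no deterministic abstraction is smaller by more than a constant factor, whatever its cells and controllers (Theorem~\ref{th:main}).
\item Under constant-rank conditions this size is $\Theta(\eps^{-(n+r)/2})$, where $r$ is computed by linear algebra. With spare inputs and a nonzero value gradient, $r=1$ (Corollary~\ref{co:rank}). On generic linear-quadratic problems with a fixed horizon of at least $n$, constant inputs and the optimal feedback gains both need order $\eps^{-n}$ cells.
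\item With spare inputs, a nonzero value gradient and a smoothness condition on the noise set, $O(\eps^{-(n+1)/2})$ cells suffice at every \emph{fixed} noise level below a threshold. Under the separation condition this is again optimal (Theorem~\ref{th:noise}).
\item For the single-input infinite-horizon regulator with a real dominant pole and nondegenerate data, we compute the exact exponent. Unstable zeros raise it, and they can cancel the whole saving (Theorem~\ref{th:lqr}).
\end{itemize}

The mechanism is as follows. A deterministic path pays the sum of the maxima of its stage costs. States that share a path must therefore have almost the same cost \emph{at every step}, which suggests cells of width $\eps$. However, changing an optimal input by $\sqrt\eps$ changes the total cost only by $O(\eps)$, while it moves a cost of order $\sqrt\eps$ from one step to another. Feedback should be used to equalize the stage costs across a cell. A cell can then serve a region of width $\sqrt\eps$ along the level sets of the value function.

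The results are asymptotic in $\eps$. The constants and the noise threshold depend on the problem and may deteriorate quickly with the horizon and the dimension.

The closest results on size concern other objects. Rate-distortion lower bounds for abstractions of autonomous systems are given in \cite{delim}, where accuracy is a distance between trajectories. Grid aspect ratios are optimized in \cite{weber}. For max-plus methods, \cite{gaubert} shows that order $\eps^{-n/2}$ quadratic basis functions are needed, with a constant given by the integral of the root of a determinant. Our formula has that form, but its matrix depends on the individual stage costs and the control directions, and cannot be read from the value function.

We also borrow several ideas. Covering the state space by funnels around trajectories is the principle of LQR-trees \cite{tedrake}. The link between cheap control and unstable zeros goes back to \cite{kwakernaak}. The balls in Theorem~\ref{th:noise} are inspired by ellipsoidal bounds that are tight along an adjoint direction \cite{kurzhanski} and by Polyak's convexity principle for small balls \cite{polyak}. Affine policies that preserve a min-max value exactly were constructed for scalar systems in \cite{bertsimas}.

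\textbf{Notation:} The Euclidean norm is $|\cdot|$, smooth means $C^\infty$, and $\oplus$ denotes Minkowski addition. A convex body is a compact convex set with nonempty interior. Positive constants $c,C$ may change from line to line and never depend on $\eps$ or the noise level. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Problem formulation}

The safe set $\X\subset\R^n$, from which obstacles have been removed, is partitioned into parts $\X_1,\dots,\X_{N_p}$ and a goal $\X_*$. For $x\in\X_i$ and $u\in\U\subset\R^m$, the stage cost is $\J^i(x,u)$ and the next state is any point of
\[
F(x,u)=\{f^i(x,u)\}\oplus\sigma\W ,
\]
where $\sigma\ge0$ is the noise level.

\begin{assumption}
The set $\X$ is bounded and $\U$ is compact. The set $\W$ is a compact convex subset of the unit ball containing $0$. The maps $f^i,\J^i$ are smooth on $\R^{n+m}$, and $\J^i$ has a positive lower bound on $\X_i\times\U$.
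\end{assumption}

A \emph{run} stops when it first enters $\X_*$. Its cost is the sum of its stage costs, and is infinite if it leaves $\X$ or never stops. The value $V_\sigma(x)$ is the infimum, over all causal policies, of the worst cost of a run from $x$. Note that $V_\sigma\ge V_0$. The initial set $\X_0$ is a convex body.

A \emph{plan} from $x$ consists of indices $i_0,\dots,i_{T-1}$, $i_T=*$, states $x_k$ in the closure of $\X_{i_k}$, and inputs $u_k\in\U$, with $x_0=x$ and $x_{k+1}=f^{i_k}(x_k,u_k)$. Along a given plan we write $f_k=f^{i_k}$, $\J_k=\J^{i_k}$, $z_k=(x_k,u_k)$, $z=(z_k)_{k<T}$ and $\Cc(z)=\sum_{k<T}\J_k(z_k)$.

\begin{definition}[Regular state]
A state $x^\circ$ in the interior of one of $\X_1,\dots,\X_{N_p}$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] There is exactly one cheapest plan $z^\circ$ from $x^\circ$. Near $x_k^\circ$, $1\le k\le T$, the set $\X_{i_k}$ is described by finitely many smooth inequalities $s\le0$, all active at $x_k^\circ$. The same holds for $\U$ near each $u_k^\circ$. These lists may be empty.
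\item[(R2)] Let $g_k(x,u)\le0$ collect the inequalities for $u_k^\circ$ and the inequalities $s(f_k(x,u))\le0$ for $x^\circ_{k+1}$. For each $k$, the vectors $\nabla_ug_{k,i}(z_k^\circ)$ are linearly independent.
\item[(R3)] For $x=x^\circ$ and $w=0$, the program
\begin{equation}\label{eq:nlp}
\min_z\ \Cc(z)\quad\text{s.t.}\quad x_0=x,\quad x_{k+1}=f_k(z_k)+w_k\ \ (k\le T-2),\quad g_k(z_k)\le0\ \ (k\le T-1)
\end{equation}
satisfies the strong second-order condition at $z^\circ$. That is, the Hessian of its Lagrangian $\Lc$ is positive definite on the common kernel of the linearized equalities and of the linearized inequalities with positive multiplier.
\end{itemize}
\end{definition}

By (R2) and backward induction on $k$, all constraint gradients of \eqref{eq:nlp} are independent. Hence there are unique multipliers $\lambda_k\ge0$ and costates $p_k$, with $p_T=0$ and
\begin{equation}\label{eq:kkt}
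\nabla\J_k+\sum_i\lambda_{k,i}\nabla g_{k,i}+[A_k\ B_k]^\top p_{k+1}=\begin{bmatrix}p_k\\0\end{bmatrix},
\end{equation}
where $[A_k\ B_k]$ is the Jacobian of $f_k$. Condition (R3) is automatic when the $f_k$ are affine, the $g_k$ are convex, and the $\J_k$ are convex with $\nabla^2_{uu}\J_k\succ0$.

Step $k$ has a \emph{spare input} if $\nabla_u\J_k$ is not in the span of the $\nabla_ug_{k,i}$. For the cost $x^\top Qx+u^\top Ru$ with $R\succ0$ and no active constraint, this just means $u_k\ne0$. By \eqref{eq:kkt}, the last step never has a spare input.

Fixed-horizon problems fit this framework. Use one distant copy of the state set for each time step, and add a constant to the stage cost.

\section{State-feedback abstractions and their size}

We use the model of \cite{egidio}, with no restriction on the templates.

\begin{definition}
A \emph{deterministic abstraction} is a finite weighted digraph whose vertices are cells $\xi\subseteq\X$. An edge $\xi\to\xi'$ carries a controller $\kappa:\xi\to\U$ and a weight $b\ge0$. For all $x\in\xi\setminus\X_*$ we require that $F(x,\kappa(x))\subseteq\xi'$ and that the stage cost at $(x,\kappa(x))$ be at most $b$.

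Let $v(x)$ be the least weight of a path from a cell containing $x$ to a cell contained in $\X_*$. The abstraction is \emph{$\eps$-optimal} if $v\le V_\sigma+\eps$ on $\X_0$.
\end{definition}

Following the path is a policy, so $v\ge V_\sigma$. Let $N(\eps,\sigma)$ be the least number of cells of an $\eps$-optimal deterministic abstraction. Let $\NE(\eps,\sigma)\ge N(\eps,\sigma)$ be the same minimum when all controllers are affine and every cell other than $\X_*$ is an ellipsoid intersected with one part. In Theorems~\ref{th:main} and~\ref{th:noise}, this intersection matters only where an optimal plan touches the boundary of a part.

For each $x\in\X_0$, choose a cell that attains $v(x)$ and say that it \emph{serves} $x$. For each cell, fix a shortest path. Our lower bounds on $N$ use only one fact: all states served by a cell have policies whose stage costs are bounded by the same weights $b_0,b_1,\dots$, and $\sum_kb_k=v(x)$.

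The next lemma collects standard sensitivity facts.

\begin{lemma}\label{le:stab}
Let $x^\circ$ be regular. In \eqref{eq:nlp}, allow $g_k$ to depend smoothly on $\sigma$, with the original constraints at $\sigma=0$, and put $\pi=(x,w,\sigma)$. There are an arbitrarily small neighborhood $\Zc$ of $z^\circ$ and $\eta>0$ such that the following hold for $\pi$ near $(x^\circ,0,0)$.
\begin{itemize}
\item[(a)] There is a Karush--Kuhn--Tucker (KKT) point $(z,p,\lambda)(\pi)$ that is Lipschitz in $\pi$, and smooth if all multipliers at $x^\circ$ are positive. The function $\Phi(\pi)=\Cc(z(\pi))$ has a Lipschitz gradient, with $\nabla_x\Phi=p_0$.
\item[(b)] Every feasible $\tilde z\in\Zc$ satisfies
\[
\Cc(\tilde z)\ge\Phi(\pi)+c|\tilde z-z(\pi)|^2+\tfrac12\sum_{k,i}\lambda_{k,i}(\pi)\,|g_{k,i}(\tilde z_k)| .
\]
\item[(c)] Every run from $x$ at noise level $\sigma\ge0$ with cost at most $\Phi(\pi)+\eta$ visits exactly $\X_{i_0},\dots,\X_{i_T}$, and its states and inputs lie in $\Zc$.
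\end{itemize}
In particular, $V_0(x)=\Phi(x,0,0)$.
\end{lemma}
\begin{proof}
Robinson's theorem \cite{robinson} states that, under independence of the active gradients and the strong second-order condition, the KKT system has a locally unique solution that is Lipschitz in the parameters. With positive multipliers it is smooth, by the implicit function theorem. Differentiating $\Phi=\Lc$ almost everywhere gives $\nabla\Phi=\nabla_\pi\Lc$, which is Lipschitz. This proves (a).

For (b), let $e(\tilde z,\pi)$ stack the equality constraints and the inequalities whose multipliers are positive at $x^\circ$. These multipliers stay above some $\underline\lambda>0$, so $e(z(\pi),\pi)=0$. By (R3) and Finsler's lemma, for large $a$ the function $\Lc+a|e|^2$, with multipliers $(p,\lambda)(\pi)$, is uniformly strongly convex on a small ball $\Zc$. It is stationary at $z(\pi)$, so it is at least $\Phi(\pi)+c|\tilde z-z(\pi)|^2$. Shrink the neighborhoods until $a|g_{k,i}|\le\underline\lambda/2$. At a feasible point the same function is then at most $\Cc(\tilde z)-\frac12\sum\lambda_{k,i}|g_{k,i}|$.

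If (c) failed, there would be offending runs with $\pi\to(x^\circ,0,0)$ and $\eta\to0$. Their lengths are bounded, because stage costs are bounded below. A subsequence has a fixed sequence of parts and converges to a cheapest plan from $x^\circ$, which contradicts (R1). Finally, $z(x,0,0)$ is a noise-free run, and it is optimal by (b) and (c).
\end{proof}

We abbreviate $z(x,0,0)$ to $z(x)$, and likewise for $p$ and $\lambda$. A regular state is \emph{separating} if the vector of optimal stage costs $\beta(x)=(\J_k(z_k(x)))_{k<T}$ satisfies
\[
|\beta(x)-\beta(x')|\ge c|x-x'|
\]
for all $x,x'$ near it. This requires $T\ge n$. It holds when $\beta$ is smooth with a Jacobian of rank $n$. Some such condition is needed for a lower bound, since in a rotation-invariant problem a whole sphere of states can share one path.

When all of $\X_0$ is regular, we cover it by finitely many neighborhoods from Lemma~\ref{le:stab}. This makes all constants below uniform.

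\section{Building abstractions of minimal order}

\subsection{Cell and gain design}

Along a reference $(z,\lambda)$, consider the linearized system
\begin{equation}\label{eq:lin}
d_{k+1}=A_kd_k+B_k\delta_k,\qquad y_k=Y_k\begin{bmatrix}d_k\\ \delta_k\end{bmatrix},
\end{equation}
where the rows of $Y_k$ are $\nabla\J_k^\top$ and the $\lambda_{k,i}\nabla g_{k,i}^\top$. We want deviations of order $\sqrt\eps$ and outputs of order $\eps$. This leads to the cheap-control Riccati recursion $P_T=0$,
\begin{equation}\label{eq:ric}
d^\top P_kd=\min_\delta\left\{\frac{|d|^2+|\delta|^2}{\eps}+\frac1{\eps^2}\left|Y_k\begin{bmatrix}d\\ \delta\end{bmatrix}\right|^2+(A_kd+B_k\delta)^\top P_{k+1}(A_kd+B_k\delta)\right\}.
\end{equation}
Write the minimizer as $\delta=K_kd$ and put $\|d\|_k^2=d^\top P_kd$. For the reference $(z(x),\lambda(x))$, denote $P_0$ by $P(x,\eps)$ and its norm by $\|\cdot\|_x$. By (R2), the nonzero rows of $Y_k$ do not depend on the functions chosen to describe the constraint sets. Define
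\[
E(x,a)=\{x':\|x'-x\|_x\le a\},\qquad \I(\eps)=\int_{\X_0}\sqrt{\det P(x,\eps)}\,dx .
\]

For $\eps\le1$ and $k<T$ we have
\begin{equation}\label{eq:bounds}
|d|/\sqrt\eps\le\|d\|_k\le C|d|/\eps ,
\end{equation}
where the upper bound follows by using zero inputs. By \eqref{eq:kkt}, along an optimal reference the entries of $y_k$ sum to $p_k^\top d_k-p_{k+1}^\top d_{k+1}$. Therefore
\begin{equation}\label{eq:sum}
\sum_{k<T}\mathbf 1^\top y_k=p_0^\top d_0,\qquad\text{and hence}\qquad |p_0(x)^\top d|\le C\eps\|d\|_x .
\end{equation}

\begin{lemma}\label{le:cover}
Let all states of $\X_0$ be regular, fix $a>0$, and let $\eps$ be small. With constants depending on $a$:
\begin{itemize}
\item[(a)] two references at distance at most $a\sqrt\eps$ give equivalent norms $\|\cdot\|_0$;
\item[(b)] the least number of ellipsoids $E(x,a)$, $x\in\X_0$, that cover $\X_0$ is $\asymp\I(\eps)$.
\end{itemize}
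\end{lemma}
\begin{proof}
Take $d$ of norm one for the first reference. Its optimal deviations and inputs are $O(\sqrt\eps)$, and its outputs are $O(\eps)$. Apply the same inputs along the second reference. The matrices in \eqref{eq:lin} change by $O(\sqrt\eps)$, so deviations and outputs change by $O(\eps)$. This proves (a).

By \eqref{eq:bounds} and (a), $\det P(\cdot,\eps)$ varies by a bounded factor on $E(x,a)$. So the integral of $\sqrt{\det P}$ over $E(x,a)$ is $\asymp1$, which gives the lower bound in (b).

For the upper bound, take a maximal disjoint family $E(x_j,a')$ with centers in $\X_0$. For each $x\in\X_0$, the set $E(x,a')$ meets a member of the family. By (a), the $E(x_j,a)$ then cover $\X_0$ if $a'$ is a small enough constant. Their number is at most $C$ times the integral of $\sqrt{\det P}$ over the $\sqrt\eps$-neighborhood of $\X_0$. This neighborhood lies in a dilate of $\X_0$ about an interior point, with ratio $1+C\sqrt\eps$. The dilation moves points by $O(\sqrt\eps)$, so by (a) the integral is at most $C\I(\eps)$.
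\end{proof}

\begin{theorem}\label{th:main}
Let all states of $\X_0$ be regular. There are $c,C>0$ such that, for $0<\eps\le c$ and $0\le\sigma\le c\eps$,
\[
\NE(\eps,\sigma)\le C\,\I(\eps).
\]
If all states of $\X_0$ are also separating, then in the same range
\[
N(\eps,\sigma)\asymp\NE(\eps,\sigma)\asymp\int_{\X_0}\sqrt{\det P(x,\eps)}\,dx .
\]
\end{theorem}
\begin{proof}
\emph{Centers.} Assume for now that $\sigma\le\eps$. Fix $x\in\X_0$, write $z=z(x)$ and $\lambda=\lambda(x)$, and put
\[
\tau_{k,i}=\frac{\eps}{\lambda_{k,i}+\sqrt\eps}\in[c\eps,\sqrt\eps\,].
\]
Let $\gamma$ be a constant, chosen below. By (R2) and the implicit function theorem, we can choose inputs one after another to obtain a noise-free trajectory $\bar z$ from $x$ with
\[
g_k(\bar z_k)=g_k(z_k)-\gamma\tau_k,\qquad|\bar z-z|\le C\gamma\sqrt\eps .
\]
The Lagrangian is stationary at $z$, so
\[
\Cc(\bar z)=V_0(x)+\gamma\sum_k\lambda_k^\top\tau_k+O(|\bar z-z|^2)\le V_0(x)+C(\gamma+\gamma^2)\eps .
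\]

\emph{Cells and gains.} Run \eqref{eq:ric} along $(\bar z,\lambda)$. Set $\xi_T=\X_*$ and, for $k<T$,
\[
\xi_k=\{\bar x_k+d:\|d\|_k\le a_k\}\cap\X_{i_k},\qquad\kappa_k(\bar x_k+d)=\bar u_k+K_kd,
\]
with $a_0=1$. For a point of $\xi_k$ and $\delta=K_kd$, the recursion gives
\[
|(d,\delta)|\le a_k\sqrt\eps,\qquad|y_k|\le a_k\eps,\qquad\|A_kd+B_k\delta\|_{k+1}\le a_k .
\]
Every true successor differs from $\bar x_{k+1}+A_kd+B_k\delta$ by at most $Ca_k^2\eps+\sigma$. By \eqref{eq:bounds}, it lies in the next ellipsoid if $a_{k+1}=a_k+C(1+a_k^2)$. These constants depend only on derivative bounds on $\Zc$, and not on $\gamma$.

The first two inequalities above give
\[
(\lambda_{k,i}+\sqrt\eps)\,|\nabla g_{k,i}^\top(d,\delta)|\le C\eps .
\]
So the linear variation of $g_{k,i}$ on the cell is at most $C\tau_{k,i}$. The Taylor remainder and the effect of noise on a state constraint are $O(\eps)$, hence also at most $C\tau_{k,i}$. Fix $\gamma$ larger than the sum of these constants. Then the input lies in $\U$ and all successors lie in $\X_{i_{k+1}}$, so $\xi_k\to\xi_{k+1}$ is an edge. Its weight can be taken to be $\J_k(\bar z_k)+C\eps$.

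\emph{Counting.} By Lemma~\ref{le:cover}(a), $\xi_0$ contains $E(x,a)$ for a fixed $a>0$. On that set, \eqref{eq:bounds}, \eqref{eq:sum} and Lemma~\ref{le:stab}(a) give $|V_0(x')-V_0(x)|\le C\eps$. By Lemma~\ref{le:cover}(b), a union of $C\I(\eps)$ such paths achieves $v\le V_0+C_1\eps$ on $\X_0$, for some $C_1\ge1$. Now replace $\eps$ by $\eps/C_1$. Since $P(x,\eps/C_1)\preceq C_1^2P(x,\eps)$ and $V_0\le V_\sigma$, the upper bound follows for $\sigma\le\eps/C_1$. We also obtain $V_\sigma\le V_0+\eps$ on $\X_0$.

\emph{Lower bound.} Take any $\eps$-optimal abstraction, so that $v\le V_0+2\eps$. Let $x,x'$ be served by the same cell, with path weights $b_k$, and let them lie in the same neighborhood of our finite cover. Let $\tilde z,\tilde z'$ be their noise-free runs along that path. By Lemma~\ref{le:stab},
\begin{equation}\label{eq:rigid}
|\tilde z-z(x)|\le C\sqrt\eps,\qquad\lambda_{k,i}(x)|g_{k,i}(\tilde z_k)|\le4\eps,\qquad0\le b_k-\J_k(\tilde z_k)\le2\eps .
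\end{equation}
The last inequality holds because these differences are nonnegative and their sum is at most $v(x)-V_0(x)$. The same estimates hold for $x'$. Hence $|\beta(x)-\beta(x')|\le C\sqrt\eps$, and separation gives $|x-x'|\le C\sqrt\eps$. Both runs are therefore within $C\sqrt\eps$ of $z(x)$.

If $\lambda_{k,i}(x)>0$, then $g_{k,i}(z_k(x))=0$, so $|g_{k,i}(\tilde z_k')|\le C\sqrt\eps$. Since $|\lambda(x)-\lambda(x')|\le C\sqrt\eps$, it follows that $\lambda_{k,i}(x)|g_{k,i}(\tilde z_k')|\le C\eps$. Thus each $\J_k$ and each $\lambda_{k,i}(x)g_{k,i}$ differs by $O(\eps)$ between the two runs.

Feed \eqref{eq:lin}, along $z(x)$, with $d_0=x'-x$ and $\delta_k=\tilde u_k'-\tilde u_k$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
d_k=\tilde x_k'-\tilde x_k+O(\eps),\qquad y_k=O(\eps).
\end{equation}
Consequently $\|x'-x\|_x\le C$. The states served by one cell are thus covered by a bounded number of ellipsoids $E(x,C)$, and Lemma~\ref{le:cover}(b) completes the proof.
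\end{proof}

To evaluate the integral, write the stacked outputs of \eqref{eq:lin} as $y=M(x)d_0+H(x)\delta$. Let $\mathcal N(x)=\{d:Md\in\operatorname{im}H\}$ be the output-nulling subspace. Its codimension is
\[
r(x)=\operatorname{rank}[M\ H]-\operatorname{rank}H .
\]

\begin{corollary}\label{co:rank}
Let all states of $\X_0$ be regular and separating, and let $\eps,\sigma$ be as in Theorem~\ref{th:main}.
\begin{itemize}
\item[(a)] If $H$ and $[M\ H]$ have constant rank on $\X_0$, then $N\asymp\NE\asymp\eps^{-(n+r)/2}$. Moreover, $r$ is at most the number of steps without a spare input.
\item[(b)] If every state of $\X_0$ has $p_0\neq0$ and a spare input at steps $0,\dots,T-2$, then $N\asymp\NE\asymp\eps^{-(n+1)/2}$.
\item[(c)] Require the $k$-th controller of every serving path to be affine with a prescribed gain $\hat K_k$, where $\hat K_k=0$ means constant inputs. Suppose that, at some interior point of $\X_0$, the map $d_0\mapsto y$ under $\delta_k=\hat K_kd_k$ is injective. Then at least $c\eps^{-n}$ cells are needed, whatever their shapes.
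\end{itemize}
\end{corollary}
\begin{proof}
In (a), the pseudo-inverses of $H$ and $[M\ H]$ are bounded. The second bound gives $\operatorname{dist}(d,\mathcal N)\le C|y|$ for every $\delta$. By the first, the component of $d$ in $\mathcal N$ is nulled by inputs of size $C|d|$. Hence
\begin{equation}\label{eq:shape}
\|d\|_x^2\asymp|d|^2/\eps+\operatorname{dist}(d,\mathcal N(x))^2/\eps^2,
\end{equation}
and $\det P\asymp\eps^{-(n+r)}$. By (R2), bounded linear feedback can cancel all constraint outputs, and also the cost output at each step with a spare input. One scalar output remains for each other step, which gives the bound on $r$.

In (b), only the last cost output remains under this feedback, and it equals $p_0^\top d$ by \eqref{eq:sum}. Together with \eqref{eq:bounds} and \eqref{eq:sum}, this gives \eqref{eq:shape} with $\mathcal N=p_0^\perp$.

In (c), \eqref{eq:taylor} holds with $\delta_k=\hat K_kd_k+O(\eps)$. Near the given point, injectivity forces $|x'-x|\le C\eps$ for states served by the same cell.
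\end{proof}

\subsection{Noise that does not vanish with $\eps$}

When $\sigma$ is fixed, every successor cell must contain a translate of $\sigma\W$, so refinement is impossible. Accuracy can still be obtained from overlap.

Let $h(p)=\max_{w\in\W}p^\top w$. If $\W$ is a full-dimensional ellipsoid, $h$ is smooth away from the origin. If $\W$ is a polytope, $h$ is smooth outside finitely many hyperplanes. Where $h$ is smooth, the maximizer is $\omega(p)=\nabla h(p)$.

\begin{lemma}\label{le:ball}
Let $h$ be smooth near $q$.
\begin{itemize}
\item[(a)] There is $\mu>0$ such that $|w-\omega(p)|^2\le\mu\,p^\top(\omega(p)-w)$ for all $w\in\W$ and all $p$ near $q$.
\item[(b)] If $s$ is smooth and $\nabla s(y^\circ)=q$, then $\max_{w\in\W}s(y+\sigma w)$ agrees with a smooth function of $(y,\sigma)$ for $y$ near $y^\circ$ and small $\sigma\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $e=w-\omega(p)$. For a large constant $L$, Taylor's formula and $h(p)=p^\top\omega(p)$ give
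\[
(p+e/L)^\top w\le h(p+e/L)\le(p+e/L)^\top\omega(p)+|e|^2/(2L).
\]
This is (a) with $\mu=2L$. For (b), the implicit function theorem gives a smooth solution $\bar w(y,\sigma)$ of $\bar w=\omega(\nabla s(y+\sigma\bar w))$. By (a),
\[
s(y+\sigma w)-s(y+\sigma\bar w)\le(-\sigma/\mu+C\sigma^2)|w-\bar w|^2\le0 .
\]
\end{proof}

For affine $s$, conclusion (b) holds for any $\W$.

\begin{theorem}\label{th:noise}
Suppose that every state of $\X_0$ is regular, has $p_0\ne0$, and has a spare input at steps $0,\dots,T-2$. Suppose that $h$ is smooth near its costates $p_1,\dots,p_{T-1}$ and near the gradients of its active non-affine state constraints. Then there is $\sigma_0>0$ such that, for all $\sigma\in[0,\sigma_0]$ and $0<\eps\le c$,
\[
\NE(\eps,\sigma)\le C\eps^{-(n+1)/2}.
\]
The ellipsoids can be taken to be balls of radius at least $c$. If some interior point of $\X_0$ is separating, then also $N(\eps,\sigma)\ge c\eps^{-(n+1)/2}$.
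\end{theorem}

By \eqref{eq:kkt}, a spare input at step $k$ forces $p_{k+1}\neq0$. By (R2), the constraint gradients are nonzero. So the condition on $h$ always holds for full-dimensional ellipsoidal noise.

\begin{proof}
By compactness it suffices to work near one state $x^\circ$. In $g_k$, replace each state constraint $s\circ f_k$ by $\max_{w\in\W}s(f_k+\sigma w)$, which is smooth by Lemma~\ref{le:ball}(b). Locally, $g_k\le0$ now says exactly that $u\in\U$ and $F(x,u)\subseteq\X_{i_{k+1}}$.

\emph{A lower bound on the value.} Fix $w\in(\sigma\W)^{T-1}$ and a policy from $x$ with worst cost at most $\Phi(x,w,\sigma)+\eta$. By Lemma~\ref{le:stab}(c), all its runs visit the same parts. This includes the runs that follow $w$ before step $k$ and are arbitrary at step $k$. Its run under $w$ is therefore feasible for \eqref{eq:nlp}, and Lemma~\ref{le:stab}(b) applies to that run. In particular,
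\begin{equation}\label{eq:adv}
V_\sigma(x)\ge\Phi(x,w,\sigma).
\end{equation}
For small $\sigma$, the map $w\mapsto(\sigma\omega(p_{k+1}(x,w,\sigma)))_k$ is a contraction of $(\sigma\W)^{T-1}$. Its fixed point $\bar w(x)$ is $C\sigma$-Lipschitz in $x$. Let $(\bar z,p,\lambda)$ be the KKT point for $(x,\bar w(x),\sigma)$.

\emph{A path of balls.} At step $k$, consider the functions $\J_k$, the $g_{k,i}$ and, if $k\le T-2$, the function $p_{k+1}^\top f_k$. Their weights in \eqref{eq:kkt} are $1$, $\lambda_{k,i}$ and $1$. Let $1/\theta_k$ be the sum of these weights. We choose a bounded gain $K_k$ such that each of these functions $\varphi$ satisfies
\begin{equation}\label{eq:align}
\nabla_x\varphi+K_k^\top\nabla_u\varphi=\theta_kp_k\quad\text{at }\bar z_k .
\end{equation}
For $k\le T-2$, impose \eqref{eq:align} on $\J_k$ and the $g_{k,i}$, whose $u$-gradients are independent. For $k=T-1$, impose it on the $g_{k,i}$. In both cases the remaining equation follows from \eqref{eq:kkt}.

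Let $\kappa_k(\bar x_k+d)=\bar u_k+K_kd$ and
\[
\B_k(x)=\{\bar x_k+d:|d|^2\le-R_k\,p_k^\top d\}.
\]
This is a ball of radius $R_k|p_k|/2$ with $\bar x_k$ on its boundary. If $R_k$ is below a fixed constant, then on this ball
\begin{equation}\label{eq:mono}
\varphi(\bar x_k+d,\bar u_k+K_kd)-\varphi(\bar z_k)\le\theta_kp_k^\top d+C|d|^2\le\tfrac12\theta_kp_k^\top d\le0 .
\end{equation}
So the constraints hold on the ball, and the stage cost is at most $\J_k(\bar z_k)$.

For $k\le T-2$, let $\bar x_{k+1}+d'$ be the successor under a disturbance $\bar w_k+e\in\sigma\W$. Put $t=-p_k^\top d\ge0$ and $t'=-p_{k+1}^\top e\ge0$. By \eqref{eq:mono} and Lemma~\ref{le:ball}(a),
\[
-p_{k+1}^\top d'\ge\tfrac12\theta_kt+t',\qquad|d'|^2\le C|d|^2+2|e|^2\le CR_kt+2\mu\sigma t' .
\]
The successor thus lies in $\B_{k+1}(x)$ whenever $R_{k+1}\ge\max\{2CR_k/\theta_k,\,2\mu\sigma\}$. Take $R_k=L^kR_0$ with $L\geq1$ large, then $R_0$ small, and then $\sigma_0\le R_0/(2\mu)$.

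The cells $\B_k(x)\cap\X_{i_k}$, followed by $\X_*$, form a path of weight $\Phi(x,\bar w(x),\sigma)$ whose first cell contains $x$. By \eqref{eq:adv}, this weight equals $V_\sigma(x)$. Write $p(x)$ for the initial costate, which is Lipschitz in $x$ uniformly in $\sigma$. Applying \eqref{eq:adv} at $x'$ with $w=\bar w(x)$ gives
\begin{equation}\label{eq:semi}
V_\sigma(x')\ge V_\sigma(x)+p(x)^\top(x'-x)-C|x'-x|^2 .
\end{equation}

\emph{Counting.} Cover a small ball around $x^\circ$ by $O(\eps^{-n/2})$ sets of diameter $\sqrt\eps$. In each set pick a point $y$ and let $\nu=p(y)/|p(y)|$. Include the paths of all points $\bar x=y+j\eps\nu$ with $j$ an integer and $|j|\le2/\sqrt\eps$. This uses $O(\eps^{-(n+1)/2})$ cells.

Given $x$ in the set and a constant $\gamma$, for small $\eps$ one of these points satisfies $\gamma\eps\le\nu^\top(\bar x-x)\le(\gamma+1)\eps$. Then $|\bar x-x|\le3\sqrt\eps$ and
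\[
p(\bar x)^\top(\bar x-x)=|p(y)|\,\nu^\top(\bar x-x)+O(\eps),
\]
with an error constant independent of $\gamma$. For large $\gamma$ this is at least $9\eps/R_0$, so $x\in\B_0(\bar x)$. By \eqref{eq:semi}, $v(x)\le V_\sigma(\bar x)\le V_\sigma(x)+C\eps$. Rescaling $\eps$ proves the upper bound.

\emph{Lower bound on the size.} Work near a separating interior point and put $\beta_\sigma(x)=(\J_k(\bar z_k(x)))_{k<T}$. This map is uniformly Lipschitz, and $|\beta_\sigma-\beta|\le C\sigma$. By Rademacher's theorem and separation, we may recenter at a point where $\beta$ has a derivative of rank $n$. The rows of this derivative sum to $p_0^\top\ne0$. So there is a linear map $\Pi:\R^T\to\R^n$, whose first coordinate is the sum of the entries, such that $\Pi\beta$ has an invertible derivative there.

On the boundary of a small fixed ball $D\subseteq\X_0$ about that point, $\Pi\beta$ is close to its linearization, relative to the radius. For small $\sigma_0$, the same is true of $\Pi\beta_\sigma$. By homotopy invariance of the Brouwer degree, $\Pi\beta_\sigma(D)$ contains a ball that does not depend on $\sigma\le\sigma_0$.

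Now let $x\in D$ be served by a path with weights $b_k$, and let $\tilde z$ be its run under $\bar w(x)$. Since $\sum_kb_k\le V_\sigma(x)+\eps=\Phi(x,\bar w(x),\sigma)+\eps$, the first step gives $|\tilde z-\bar z(x)|\le C\sqrt\eps$ and $0\le b_k-\J_k(\tilde z_k)\le\eps$. Thus $\beta_\sigma(x)$ is within $C\sqrt\eps$ of $(b_k)_{k<T}$. Its entries sum to $V_\sigma(x)$, which is within $\eps$ of $\sum_kb_k$. Hence $\Pi\beta_\sigma$ maps all states of $D$ served by one cell into a box of volume $C\eps^{(n+1)/2}$. These boxes cover a fixed ball, which proves the claim.
\end{proof}

\subsection{The infinite-horizon regulator}

The gain that equalizes the stage costs need not be stabilizing. Over a bounded horizon this affects only the constants. When the horizon grows with the accuracy, it changes the exponent.

Consider $x(k+1)=Ax(k)+Bu(k)$ on $\R^n$, with one unconstrained input and no noise. Let $(A,B)$ be stabilizable and $\J=x^\top Qx+Ru^2$, with $Q\succ0$ and $R>0$. Let $V(x)=x^\top Sx$ be the infinite-horizon value, $K_*$ the optimal gain, and $\Acl=A+BK_*$. Then
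\begin{equation}\label{eq:are}
S=Q+A^\top S\Acl,\qquad RK_*=-B^\top S\Acl .
\end{equation}
Take the goal $\X_*=\{V\le\eps\}$, from which the remaining cost is at most $\eps$. Define $N(\eps)$ and $\NE(\eps)$ as before, with the requirement $v\le V+\eps$ on $\X_0$.

\begin{assumption}\label{as:lqr}
The matrix $\Acl$ has a simple real eigenvalue $\rho\ne0$, with eigenvector $q$, that is strictly larger in modulus than the others. The polynomial
\[
\chi(s)=q^\top S\operatorname{adj}(sI-A)B
\]
has degree $n-1$. Its roots $\zeta_1,\dots,\zeta_{n-1}$ are distinct, nonzero, and different from $\zeta_n:=1/\rho$.
\end{assumption}

The polynomial $\chi$ is the numerator of the transfer function $q^\top S(sI-A)^{-1}B$. For $K_*x\ne0$, let
\[
G(x)=A-\frac{Bx^\top Q}{RK_*x},
\]
which is the closed-loop matrix that cancels the cost output at $x$. By \eqref{eq:are}, $RK_*q=-\rho\,q^\top SB\neq0$ and $q^\top Q=q^\top S(I-\rho A)$. The matrix determinant lemma gives
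\[
\det(sI-G(q))=\det(sI-A)\,\frac{RK_*q+q^\top Q(sI-A)^{-1}B}{RK_*q}=\frac{(1-\rho s)\chi(s)}{RK_*q}.
\]
So the eigenvalues of $G(q)$ are $\zeta_1,\dots,\zeta_n$.

Let $\Sigma$ be the set of $x$ for which $\rho^{-k}\Acl^kx\to0$, or some $G(\Acl^kx)$ is undefined or singular. Since $(K_*x)\det G(x)$ is linear in $x$, the set $\Sigma$ is a countable union of hyperplanes, none containing $q$. It is closed, because $\rho^{-k}\Acl^kx$ converges locally uniformly to a multiple of $q$.

\begin{theorem}\label{th:lqr}
Let Assumption~\ref{as:lqr} hold and let $\X_0$ be disjoint from $\Sigma$. Suppose that, at some interior point of $\X_0$, the gradients of the optimal stage costs with respect to the initial state span $\R^n$. Put $\log^+=\max\{\log,0\}$ and
\[
\alpha=\frac{n+1}2+\frac12\sum_{i=1}^{n-1}\min\left\{1,\frac{\log^+|\zeta_i|}{\log(1/|\rho|)}\right\}.
\]
Then, for small $\eps$,
\[
\eps^{-\alpha}\big(\log(1/\eps)\big)^{-C}\le N(\eps)\le\NE(\eps)\le\eps^{-\alpha}\big(\log(1/\eps)\big)^{C}.
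\]
\end{theorem}
\begin{proof}
Choose $T$ with $|\rho|^T\asymp\sqrt\eps$. Constants in this proof do not depend on $T$. Along $x_k=\Acl^kx$ and $u_k=K_*x_k$, run \eqref{eq:ric} over steps $0,\dots,T$, with $P_{T+1}=0$ and
\[
y_k=2x_k^\top Qd_k+2Ru_k\delta_k .
\]
Moving $x$ by $a\sqrt\eps$ changes $y_k$ by at most $Ca\sqrt\eps\,|(d_k,\delta_k)|$ and leaves the dynamics unchanged. So Lemma~\ref{le:cover} remains valid.

\emph{Upper bound in terms of $\I$.} The Riccati feedback maps each ellipsoid $\{x_k+d:\|d\|_k\le1\}$ into the next, at cost at most $\J(x_k,u_k)+C\eps$. The last one lies in $\{V\le C\eps\}$. By \eqref{eq:are},
\[
2x^\top Sd_0=\sum_{k<T}y_k+2x_T^\top Sd_T ,
\]
so $V$ varies by $O(T\eps)$ on the first ellipsoid. Running this construction at the scale $\eps'=\eps/(C\log(1/\eps))$ gives $\NE(\eps)\le C\log(1/\eps)\,\I(\eps')$.

\emph{Lower bound in terms of $\I$.} For this step, shrink $\X_0$ to a ball on which finitely many stage costs separate states. Let $x$ be served by a path with weights $b_k$, extended by zeros. Continue its run $\tilde z$ with the feedback $K_*$ after it reaches the goal. The continuation costs at most $\eps$, so the earlier part costs at least $V(x)-\eps$. Hence
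\[
\sum_k|b_k-\J(\tilde z_k)|\le3\eps,\qquad\sum_k\J(\tilde z_k)\le V(x)+2\eps .
\]
Completing squares gives $\sum_k\J(\tilde z_k)=V(x)+(R+B^\top SB)\sum_k(\tilde u_k-K_*\tilde x_k)^2$. As $\Acl$ is stable, $\tilde z$ is within $C\sqrt\eps$ of the optimal trajectory in $\ell^2$.

If $x'$ is served by the same cell, separation gives $|x'-x|\le C\sqrt\eps$. The difference of the two runs is then $O(\sqrt\eps)$ in $\ell^2$, and expanding $\J$ gives $\sum_k|y_k|\le C\eps$. So $\|x'-x\|_x\le C$, and $N(\eps)\ge c\I(\eps)$.

\emph{The determinant.} Uniformly near $\X_0$, we have $|u_k|\asymp|\rho|^k$, the matrices $G_k=G(x_k)$ and their inverses are bounded, and $G_k\to G(q)$ exponentially. We claim that there are complex matrices $\Theta_k$, uniformly bounded together with their inverses, such that
\[
G_k\Theta_k=\Theta_{k+1}\Lambda,\qquad\Lambda=\operatorname{diag}(\zeta_1,\dots,\zeta_n).
\]
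This is the discrete Levinson theorem \cite{benzaid}. We recall the argument to show uniformity in $x$. Use coordinates in which $G(q)=\Lambda$, and fix $i$. Put $\Delta_j=(G_j-\Lambda)/\zeta_i$. Let $\Pi_-$ project onto the coordinates with $|\zeta_l|<|\zeta_i|$, and let $\Pi_+=I-\Pi_-$. Consider, for $k\ge k_0$,
\[
\phi_k=e_i+\sum_{j=k_0}^{k-1}(\Lambda/\zeta_i)^{k-j-1}\Pi_-\Delta_j\phi_j-\sum_{j\ge k}(\Lambda/\zeta_i)^{k-j-1}\Pi_+\Delta_j\phi_j .
\]
All the projected powers have norm at most one. For a large $k_0$ independent of $x$, the right-hand side is a contraction on bounded sequences, and its fixed point stays within $1/(2n)$ of $e_i$. It satisfies $G_k\phi_k=\zeta_i\phi_{k+1}$. Take $\phi_k$ as the $i$-th column of $\Theta_k$, and extend to $k<k_0$ using $G_k^{-1}$. This proves the claim.

Extend $\|\cdot\|_x$ to complex vectors and put $\psi_k=\Theta_k^{-1}d_k$. Since $d_{k+1}=G_kd_k+By_k/(2Ru_k)$,
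\[
\psi_{k+1,i}=\zeta_i\psi_{k,i}+O(|\rho|^{-k}|y_k|).
\]
Let $\ell_i=\max\{\eps,\sqrt\eps\min\{1,|\zeta_i|^{-T}\}\}$ and suppose $\|d_0\|_x\le1$. If $|\zeta_i|\le1$, then $|\psi_{0,i}|\le C\sqrt\eps=C\ell_i$. Otherwise, solving backward from time $T$ gives
\[
|\psi_{0,i}|\le C\sqrt\eps\,|\zeta_i|^{-T}+C\eps\sum_{k<T}|\rho\zeta_i|^{-k}\le CT\ell_i .
\]
Conversely, let $d_0$ be the $i$-th column of $\Theta_0$. The feedback $\delta_k=K_*d_k$ gives $\|d_0\|_x\le C/\eps$. The feedback that makes all $y_k$ vanish gives $\|d_0\|_x\le CT\max\{1,|\zeta_i|^T\}/\sqrt\eps$. So $\|d_0\|_x\le CT/\ell_i$.

Therefore $\|d_0\|_x^2$ and $\sum_i|\psi_{0,i}|^2/\ell_i^2$ agree up to a factor $CT^2$. Up to a power of $T$, and uniformly in $x$, we conclude that $\sqrt{\det P(x,\eps)}$ is of order $\prod_i\ell_i^{-1}\asymp\eps^{-\alpha}$. Here we used $\ell_n\asymp\eps$.
\end{proof}

\section{Worked examples}

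\subsection{Finite-horizon linear-quadratic control}

Take linear dynamics, the cost $x^\top Qx+u^\top Ru$ with $Q,R\succ0$, a horizon $T\ge n$, and constraint sets large enough to be inactive. All states are regular. Each hypothesis of Corollary~\ref{co:rank}(b) and (c), with zero or optimal gains in (c), follows from the non-vanishing of a rational function of $(A,B,Q,R,x)$. One instance for each hypothesis therefore shows that it is generic.

Let $Q=I$, $R=I$ and $B=[e_1\ 0]$. For $A=I$ and $x_1\neq0$, we have $p_0\ne0$ and $u_k\ne0$ for $k\le T-2$. For the shift $Ax=(x_2,\dots,x_n,0)$, the $k$-th optimal stage cost depends only on the initial coordinates $x_{k+1},\dots,x_n$. Its derivative in $x_{k+1}$ is nonzero when $x_{k+1}\neq0$. So the first $n$ rows of the Jacobian of $\beta$ form an invertible triangular matrix. This Jacobian is the output map under the optimal gains, and the output map under zero gains is triangular in the same way.

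Hence, for almost all data and every $\X_0$ that avoids an algebraic hypersurface, $N(\eps,0)\asymp\eps^{-(n+1)/2}$, even with a single input. Constant inputs and the optimal gains both need $c\eps^{-n}$ cells.

Theorem~\ref{th:main} also applies where the spare input disappears. Let $A=\operatorname{diag}(1,2)$, $B=(1,1)^\top$, $Q=I$, $R=1$ and $T=2$, so that $u_0=-(x_1+2x_2)/3$. Let $\X_0$ be a small disc centered at $(2,-1)$. There $x$ and $p_0$ are independent, and all states are separating. From $y_0=2x^\top d+2u_0\delta_0$ and \eqref{eq:sum},
\[
\|d\|_x^2\asymp\frac{(p_0^\top d)^2}{\eps^2}+\frac{(x^\top d)^2}{\eps^2+\eps u_0^2}.
\]
Integrating across the line $u_0=0$ gives $N(\eps,0)\asymp\eps^{-3/2}\log(1/\eps)$.

\subsection{The range of the infinite-horizon exponent}

Let $A=\operatorname{diag}(a_1,\dots,a_n)$ with $1>a_1>\dots>a_n>0$, and let $B=\mathbf 1$. As $R\to\infty$, we have $\Acl\to A$, $q\to e_1$ and
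\[
\chi(s)\to\sum_i\frac{Q_{i1}}{1-a_1a_i}\prod_{j\ne i}(s-a_j).
\]
By Lagrange interpolation, a suitable $Q\succ0$ makes this limit any real polynomial of degree $n-1$ that is positive at $a_1$. Choose its roots distinct and different from $0$, $1/a_1$ and the $a_i$. Then the vectors $A^kQA^ke_1$ span $\R^n$. For large $R$, Assumption~\ref{as:lqr} holds, and the spanning hypothesis holds at almost every $x$.

So $\alpha$ takes a dense set of values in $[(n+1)/2,n]$, and it equals each endpoint on an open set of data. In particular, for an open set of regulators no deterministic abstraction improves on the exponent $n$.

\subsection{The restrictions on the noise are needed}

Take $T=3$, $f(x,u)=(x_2+u,1)$, $\J=x_1^2+4u^2$ and $\W=\operatorname{co}\{\pm e_1,\pm e_2\}$, with $\sigma\le1$ and inactive state constraints. Start from $x^\circ=(1,a)$ with $a=-5/8$. The cost-to-go at step 1 is convex, so the worst first disturbance is a vertex of $\sigma\W$.

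First let $\U=[0,1]$. The state $x^\circ$ is regular, and the input saturates at step 1. The inputs $(1/8,0,0)$ give $V_\sigma(x^\circ)\le1+\frac45a^2+(1+2\sigma)^2$. On any deterministic path, the disturbance $w_0=-\sigma e_1$ forces $b_0+b_1\ge1+\frac45(a-\sigma)^2$. The disturbances $(w_0,w_1)=(\sigma e_2,\sigma e_1)$ force $b_2\ge(1+2\sigma)^2$. Hence $v(x^\circ)\ge V_\sigma(x^\circ)+\sigma$. No $\eps$-optimal deterministic abstraction exists for $\eps<\sigma$, so Theorem~\ref{th:main} needs $\sigma=O(\eps)$.

Now let $\U=[-1,1]$, so that Theorem~\ref{th:noise} applies near $x^\circ$. Comparing the four vertices gives
\[
V_\sigma(x^\circ)\le\bar V:=1+\tfrac45a^2+\tfrac45(1+2\sigma)^2 .
\]
Under $(\sigma e_2,\sigma e_1)$, any run costs at least $\bar V+5(u_0-\frac18)^2+5(u_1+\frac{1+2\sigma}5)^2$. If the weights of a sequence of paths tended to $\bar V$, we would get $u_0\to\frac18$ and $b_1\to\frac14+\frac4{25}(1+2\sigma)^2$. But $w_0=-\sigma e_1$ forces the limit of $b_1$ to be at least $(\frac12+\sigma)^2$, which is larger when $\sigma>1/3$. So Theorem~\ref{th:noise} needs a threshold.

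\section{Conclusions and Future Work}

For regular problems whose stage costs separate initial states, and for noise small compared with the accuracy, one Riccati recursion gives the cell shapes, the gains and the order of the smallest deterministic abstraction. Richer templates than ellipsoids and affine feedback save at most a constant factor. Spare inputs reduce the exponent from $n$ to $(n+1)/2$, also under a small fixed noise, while unstable zeros can raise it back to $n$ over an infinite horizon.

We have not treated initial states with several optimal plans, active constraints that the input cannot affect in one step, or regulators with complex dominant poles. The sharp constant in Theorem~\ref{th:main} also remains open.

\end{document}
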